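\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\textnormal{Net-Reg}}
\newcommand{\CCV}{\textnormal{Net-CCV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Short Unified Analysis of Compressed Distributed Bandit Nonconvex
Optimization with Time-Varying Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the one-point and two-point bandit algorithms of Zhang et al.\
for distributed online nonconvex optimization with time-varying constraints and
compressed communication. We analyze both by one short argument. Each update is a
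gradient estimate for a scalar penalized loss, and the penalty pays for the variance
of that estimate. This gives a single inequality, from which network regret and
network cumulative constraint violation are read off, with or without Slater's
condition. The argument recovers the two-point theorem and sharpens the one-point
theorem: over $T$ iterations, regret $\cO(T^{3/4})$ is attained together with
violation $\cO(T^{7/8})$, or $\cO(T^{3/4})$ under Slater's condition. At one endpoint
of the parameter range, the one-point regret bound needs a stepsize restriction that
the original proof uses but the original statement omits. An example shows that the
bound is false without a restriction there.
\end{abstract}

\begin{IEEEkeywords}
Bandit feedback, compressed communication, cumulative constraint violation,
distributed online optimization, penalty function, Slater's condition.
\end{IEEEkeywords}

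\section{Introduction}
In distributed online optimization, $n$ agents repeatedly choose points of a convex
set, learn something about their private losses, and exchange messages with their
neighbors. With convex losses, they are compared with the best fixed decision
\cite{Zinkevich}. With nonconvex losses, the comparison is made after linearizing each
loss at the point played \cite{Lu}.

Inequality constraints can be enforced in the long run instead of at every iteration
\cite{Mahdavi}. The authors of \cite{YuanLamperski} bound the cumulative violation by
taking the dual variable proportional to the current violation, and the authors of
\cite{YuanProutiere} carry this rule over to networks. For time-varying constraints,
the authors of \cite{Yi} show how a Slater point reduces the cumulative violation.
Two-point feedback is treated in \cite{ZhangTwo}. For one-point feedback and convex
losses, the authors of \cite{ZhangOne} obtain regret $\cO(T^{3/4+c})$ and violation
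$\cO(T^{1-c/2})$, where $c\in(0,1/4)$.

The closest work is that of Zhang et al.\ \cite{Zhang}, which combines nonconvex
losses, bandit feedback and compressed communication. Its two theorems rest on ten
lemmas, and we know of no other proof of them. The two feedback models have separate
chains of estimates. Regret and violation are telescoped separately, both the
disagreement and its square are estimated, and one violation bound is split into six
parameter cases. \emph{Can all the bounds be derived from one inequality?}
(Question~1). In addition, the one-point regret bound of \cite{Zhang} deteriorates as
the constraints are penalized more heavily. \emph{Is this loss caused by the
algorithm or by its analysis?} (Question~2).

Our contributions are the following.
\begin{itemize}
\item We analyze both algorithms of \cite{Zhang}, unchanged, through the single
inequality \eqref{master}, which answers Question~1. The proof telescopes one
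potential, needs only the first moment of the disagreement, and uses no lemma of
\cite{Zhang}.
\item Theorem~1 replaces the term $T^{1+\theta_2-\theta_3}$ in the one-point regret
bound by $T^{1-\theta_3}$, which answers Question~2. Theorem~2 recovers the two-point
theorem in full. TABLE~I compares the rates.
\item Proposition~1 shows that the regret claim of \cite[Theorem~1]{Zhang} fails at
an endpoint of its parameter range if the initial stepsize is large. At that endpoint
we prove the claim under the restriction assumed in \cite[Lemma~6]{Zhang}. A short
supplement proves the violation claims without the restriction.
\end{itemize}

\begin{table}[t]
\centering
\caption{Orders of the bounds under time-varying constraints.}
\begin{tabular}{c|c|c|c|c}
\hline
Reference & Feedback & Regret & Violation & Violation (Slater)\\ \hline
\cite{ZhangOne} (convex losses) & One-point & $T^{3/4+c}$, $c\in(0,1/4)$
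 & $T^{1-c/2}$ & --\\
\cite{Zhang} & One-point & $T^{3/4+c}$, $c\in(0,1/12]$ & $T^{1-c}$ & $T^{1-2c}$\\
Theorem 1 & One-point & $T^{3/4}$ & $T^{7/8}$ & $T^{3/4}$\\ \hline
\cite{Zhang} and Theorem 2 & Two-point & $T^{\max\{c,1-c\}}$, $c\in(0,1)$
 & $T^{1-c/2}$ & $T^{1-c}$\\ \hline
\end{tabular}
\end{table}

The tools are known. Reading regret and violation from one inequality for a penalized
loss is the method of \cite{Mahdavi,YuanLamperski,Sinha}, and a one-point estimator is
applied to such a loss in \cite{Wang}. Our use of the Slater point follows \cite{Yi}.
The projected gradient estimate comes from \cite{Zinkevich}, the smoothing identity
from \cite{Flaxman}, and the sum-of-squares view of averaging from \cite{Nedic}. What
we add is the observation that both updates of \cite{Zhang} fit one such scheme, and
an accounting in which the same penalty term absorbs the bias, the variance and the
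disagreement.

Section~II sets up the problem. Sections~III and~IV state the results for one-point
and two-point feedback. Section~V gives the example, Section~VI concludes, and the
Appendix contains the proofs.

\noindent\textbf{Notations:} We write $[n]=\{1,\dots,n\}$. Vector inequalities and the
positive part $[\cdot]_+$ act on each component, and $\one$ is the all-ones vector.
The Euclidean unit ball and sphere in $\mathbb R^p$ are $\mathbb B^p$ and
$\mathbb S^p$, and $\mathcal P_{\mathbb K}$ is the projection onto $\mathbb K$. The
columns of $\nabla g$ are the gradients of the components of $g$. The symbol $\cO(a)$
stands for a quantity of norm at most $ca$, where $c$ is deterministic and does not
depend on the agent, the iteration, the horizon or the comparator. Sums over $i$ and
$j$ run over $[n]$, and unmarked sums over $t$ run over $[T]$.

\section{Problem Formulation}
At iteration $t$, agent $i\in[n]$ chooses $x_{i,t}$ and then samples a loss
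$f_{i,t}:\mathbb D\to\mathbb R$ and a constraint function
$g_{i,t}:\mathbb D\to\mathbb R^{m_i}$. The functions are fixed in advance but unknown.
Their domain $\mathbb D\subset\mathbb R^p$ is compact and convex, and contains the
decision set $\X$ and all points played or sampled. Put $f_t=\frac1n\sum_jf_{j,t}$ and
$g_t=\mathrm{col}(g_{1,t},\dots,g_{n,t})$. The set
$\mathcal X_T=\{y\in\X: g_t(y)\le0\ \forall t\in[T]\}$ is assumed nonempty for every
$T$. The performance metrics are
\begin{align*}
\Reg(T)&=\frac1n\sum_i\sup_{y\in\mathcal X_T}\sum_t
 \ip{\nabla f_t(x_{i,t})}{x_{i,t}-y},\\
\CCV(T)&=\frac1n\sum_{i,t}\|[g_t(x_{i,t})]_+\|.
\end{align*}
We number the assumptions as in \cite{Zhang}. Their constants are independent of $i$
and $t$, and are positive, except that $C$ may vanish.

\begin{assumption}
$\X$ is closed and convex, and $r\mathbb B^p\subseteq\X\subseteq R\mathbb B^p$.
\end{assumption}
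\begin{assumption}
The functions are differentiable, the components of $g_{i,t}$ are convex,
$\|\nabla f_{i,t}\|\le G_1$, and $\|\nabla g_{i,t}\|\le G_2$. For one-point feedback,
also $|f_{i,t}|\le F_1$ and $\|g_{i,t}\|\le F_2$.
\end{assumption}
\begin{assumption}
Each $\nabla f_{i,t}$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}
The agents communicate over directed graphs $([n],\mathcal E_t)$ with doubly
stochastic weights $W_t$. The entry $[W_t]_{ij}$ is at least $w$ when $i=j$ or
$(j,i)\in\mathcal E_t$, and is zero otherwise. The union of any $B$ consecutive graphs
is strongly connected.
\end{assumption}
\begin{assumption}
For every input $x$, the possibly random compressor $\mathcal C$ obeys
$\E\|\mathcal C(x)-x\|^2\le C$.
\end{assumption}
\begin{assumption}[Slater's condition]
Some $x_s\in\X$ satisfies $g_t(x_s)\le-\varsigma_s\one$ for all $t$.
\end{assumption}

\begin{remark}
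The setting of \cite{Zhang} is $\mathbb D=\X$, where the algorithms are defined only
if their queries stay in $\X$. Compression can push a query outside $\X$, so we also
allow a larger domain. If $\|\mathcal C(x)-x\|^2\le C$ always holds and $\xi_t\le1$,
the algorithms below never leave $\X+\sqrt C s_0\mathbb B^p$. The bounds $F_1,F_2$ are
used in \cite{Zhang} as well. We list them as hypotheses because gradient bounds alone
do not make them uniform in $t$.
\end{remark}

\section{The Compressed Algorithm with One-Point Bandit Feedback}
\subsection{Algorithm Description}
Let $\X_t=(1-\xi_t)\X$. Both algorithms of \cite{Zhang} start from $z_{i,1}\in\X_1$
and $\hat z_{i,0}=0$, and iterate
\begin{subequations}\label{alg}
\begin{align}
\hat z_{i,t}&=\hat z_{i,t-1}
 +s_t\,\mathcal C\big((z_{i,t}-\hat z_{i,t-1})/s_t\big),\label{alg-a}\\
x_{i,t}&=\sum_j[W_t]_{ij}\hat z_{j,t},\\
z_{i,t+1}&=\mathcal P_{\X_{t+1}}(x_{i,t}-\alpha_td_{i,t}).
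\end{align}
\end{subequations}
Continuing neighbors of agent $i$ receive the compressed increment, and new neighbors
receive $\hat z_{i,t}$, so all hold the same copy. To form $d_{i,t}$, the agent draws
an independent uniform $u_{i,t}\in\mathbb S^p$ and samples at
$\tilde x_{i,t}=x_{i,t}+\delta_tu_{i,t}$. \emph{Algorithm~1} is \eqref{alg} with
\begin{equation}\label{d1}
v_{i,t}=\gamma_t[g_{i,t}(\tilde x_{i,t})]_+,\qquad
d_{i,t}=\frac p{\delta_t}\big(f_{i,t}(\tilde x_{i,t})
 +v_{i,t}^\top g_{i,t}(\tilde x_{i,t})\big)u_{i,t}.
\end{equation}
Since $a^\top[a]_+=\|[a]_+\|^2$, this direction is exactly the one-point estimator of
\cite{Flaxman} for the scalar function $f_{i,t}+\gamma_t\|[g_{i,t}]_+\|^2$.

\subsection{Performance Analysis}
\begin{theorem}
Under Assumptions 1--5, run Algorithm~1 with
\[
\alpha_t=\alpha_0t^{-\theta_1},\quad\gamma_t=\gamma_0t^{\theta_2},\quad
\xi_t=t^{-\theta_3},\quad\delta_t=r\xi_t,\quad s_t=s_0t^{-\theta_4},
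\]
where $\alpha_0,\gamma_0,s_0>0$, $0<\theta_2\le\theta_3$,
$\theta_2+2\theta_3\le\theta_1<1$, and $\theta_4\ge1$. If
\begin{equation}\label{small}
\theta_2+2\theta_3<\theta_1\qquad\text{or}\qquad
\alpha_0\gamma_0\le r^2/(2p^2F_2^2),
\end{equation}
then
\[
\E[\Reg(T)]\le
\cO\big(T^{\max\{\theta_1,\,1-\theta_1+2\theta_3,\,1-\theta_3\}}\big).
\]
Whether or not \eqref{small} holds, $\E[\CCV(T)]=\cO(T^{1-\theta_2/2})$, and
Assumption~6 improves this to $\cO(T^{1-\theta_2})$.
\end{theorem}
\begin{proof}See Appendix~B.\end{proof}

\begin{remark}
Theorem~1 of \cite{Zhang} takes $\theta_2\in(0,\theta_1/3)$,
$\theta_3\in(\theta_2,(\theta_1-\theta_2)/2]$ and $\gamma_0\le r^2/(2p^2F_2^2)$, all of
which are allowed above. It asserts the same violation bounds, and the regret bound
with the larger exponent $1+\theta_2-\theta_3$ in place of $1-\theta_3$. In that range,
\eqref{small} can fail only if $\theta_3=(\theta_1-\theta_2)/2$ and $\alpha_0>1$. When
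it fails, so does the hypothesis $2p^2F_2^2\alpha_t\gamma_t\le\delta_t^2$ of
\cite[Lemma~6]{Zhang}, and Section~V shows that the regret can then be linear. The
third row of TABLE~I is the choice $\theta_1=3/4$, $\theta_2=\theta_3=1/4$, with
$\alpha_0\gamma_0$ as in \eqref{small}.
\end{remark}

\begin{remark}
Our argument also repairs two steps of the original one. The proof of
\cite[Lemma~5]{Zhang} treats the dual variable in \eqref{d1} as independent of
$u_{i,t}$, which it is not. Estimating the gradient of the whole penalized loss
requires no such independence. Also, \cite{Zhang} bounds the expected regret against
each fixed comparator, whereas the maximizer in $\Reg(T)$ is random. Lemma~2 below
keeps the supremum inside the expectation.
\end{remark}

\section{The Compressed Algorithm with Two-Point Bandit Feedback}
\subsection{Algorithm Description}
With a second sample at $x_{i,t}$, a difference estimator in the manner of
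\cite{Agarwal} is available. \emph{Algorithm~2} is \eqref{alg} with
$v_{i,t}=\gamma_t[g_{i,t}(x_{i,t})]_+$ and
\[
d_{i,t}=\frac p{\delta_t}\Big(f_{i,t}(\tilde x_{i,t})-f_{i,t}(x_{i,t})
+v_{i,t}^\top\big(g_{i,t}(\tilde x_{i,t})-g_{i,t}(x_{i,t})\big)\Big)u_{i,t}.
\]

\subsection{Performance Analysis}
\begin{theorem}
Under Assumptions 1--5, run Algorithm~2 with
\[
\alpha_t=\alpha_0t^{-\theta_1},\quad\gamma_t=\gamma_0/\alpha_t,\quad
\xi_t=\alpha_t,\quad\delta_t=r\xi_t,\quad s_t=s_0t^{-\theta_4},
\]
where $\alpha_0,s_0>0$, $\theta_1\in(0,1)$, $0<\gamma_0\le1/(4p^2G_2^2)$, and
$\theta_4\ge1$. Then
\[
\E[\Reg(T)]\le\cO\big(T^{\max\{\theta_1,1-\theta_1\}}\big),\qquad
\E[\CCV(T)]=\cO(T^{1-\theta_1/2}),
\]
and Assumption~6 improves the second bound to $\cO(T^{1-\theta_1})$.
\end{theorem}
\begin{proof}See Appendix~C.\end{proof}

\begin{remark}
This contains \cite[Theorem~2]{Zhang}, which requires
$\gamma_0\le1/(4(p^2+1)G_2^2)$.
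\end{remark}

\section{Endpoint Example}
To see that \eqref{small} cannot be dropped, take $n=p=1$, $\mathbb D=\X=[-1,1]$, the
identity compressor, and
\[
f_t(x)=x^2/2,\qquad g_t(x)=b_t(1+x),\qquad b_t\in\{0,1\}.
\]
Assumptions 1--5 hold with $r=1$ and $F_2=2$, and $-1\in\mathcal X_T$. The parameters
\[
(\theta_1,\theta_2,\theta_3,\theta_4)=(5/6,\,1/6,\,1/3,\,1),\qquad
\gamma_0=1/8,\qquad\alpha_0=48
\]
are admissible in \cite[Theorem~1]{Zhang}, which would give regret $\cO(T^{5/6})$.

\begin{proposition}
For some deterministic sequence $\{b_t\}$, Algorithm~1 with these parameters has
$\limsup_{T\to\infty}\E[\Reg(T)]/T>0$.
\end{proposition}
\begin{proof}See Appendix~E.\end{proof}

\section{Conclusions}
Viewing the two compressed primal--dual algorithms as gradient methods for a penalized
loss reduced their analysis to one inequality and improved the one-point regret bound.
We have not tracked the dependence of the constants on the network, nor determined the
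largest admissible value of $\alpha_0\gamma_0$ in \eqref{small}.

\section*{Appendix}
\subsection*{A. Useful Lemmas}
The lemmas apply to both algorithms, with the parameters of Theorems~1 and~2. Set
\[
(\kappa,H_t,\beta)=
\begin{cases}
(2,\ pF_2/\delta_t,\ \theta_2)&\text{for Algorithm 1},\\
(1,\ pG_2,\ \theta_1)&\text{for Algorithm 2}.
\end{cases}
\]
In both cases $\gamma_t$ is a constant multiple of $t^\beta$ with $\beta\in(0,1)$, and
\begin{equation}\label{par}
\gamma_t\delta_t=\cO(1),\qquad\alpha_t\gamma_tH_t^2=\cO(1),\qquad1/H_t=\cO(1).
\end{equation}
Let $\E_t$ denote expectation given everything that precedes the draw of the
$u_{i,t}$. For a comparator $y\in\X$, write
\[
y_t=(1-\xi_t)y,\qquad q_{i,t}=\|[g_{i,t}(x_{i,t})]_+\|,\qquad
\bar d_{i,t}=\E_td_{i,t},\qquad e_{i,t}=\hat z_{i,t}-z_{i,t}.
\]
The margin $\varsigma$ is either $0$ or, under Assumption~6, $\varsigma_s$. Bold
letters stack the $n$ agents, and $\bm y_t$ consists of $n$ copies of $y_t$. Acting on
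such stacks, $W_t$ is nonexpansive and fixes those with equal blocks. By \eqref{alg}
and Assumption~5,
\begin{equation}\label{err}
\bm x_t=W_t(\bm z_t+\bm e_t),\qquad\E\|\bm e_t\|\le\sqrt{nC}\,s_t=\cO(1/t).
\end{equation}
Any fixed number of initial iterations contributes $\cO(1)$ to the sums below. We
therefore check one-step estimates only for large $t$, where $\xi_t<1$ and hence
$\X_t\subseteq\X_{t+1}\subseteq\X$. Finally, summation by parts gives
\begin{equation}\label{abel}
\Big|\sum_t\frac{a_t-a_{t+1}}{\alpha_t}\Big|\le\frac{2\sup_t|a_t|}{\alpha_T}.
\end{equation}

The first lemma is the only one that looks at the form of the feedback.

\begin{lemma}
If $y\in\X$ and $g_{i,t}(y)\le-\varsigma\one$, then
\begin{align}
\|d_{i,t}\|&\le H_t\big(\gamma_tq_{i,t}+\cO(1)\big),\label{size}\\
\ip{\bar d_{i,t}}{x_{i,t}-y_t}&\ge\ip{\nabla f_{i,t}(x_{i,t})}{x_{i,t}-y}
+\tfrac{3\kappa}4\gamma_tq_{i,t}(q_{i,t}+\varsigma)
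-\cO(\delta_t+\varsigma).\label{drift}
\end{align}
\end{lemma}
\begin{proof}
We omit the indices, except in $y_t$. The two directions are
\begin{align*}
d&=\tfrac p\delta\,\ell(x+\delta u)\,u,
 &\ell&=f+\gamma\|[g]_+\|^2&&\text{(Algorithm 1)},\\
d&=\tfrac p\delta\big(\ell(x+\delta u)-\ell(x)\big)u,
 &\ell&=f+\gamma[g(x)]_+^\top g&&\text{(Algorithm 2)}.
\end{align*}
In the first case $|\ell(x+\delta u)|\le F_1+\gamma F_2(q+G_2\delta)$. In the second,
$\ell$ is $(G_1+\gamma G_2q)$-Lipschitz. Since $\gamma\delta=\cO(1)$, this proves
\eqref{size}.

The closed convex set $\mathbb D$ contains $x+\delta u$ almost surely, so it contains
$x+\delta\mathbb B^p$. By the divergence theorem and $\E u=0$, the vector $\bar d$ is
the average over $x'\in x+\delta\mathbb B^p$ of
\[
\nabla\ell(x')=\nabla f(x')+\kappa\gamma\nabla g(x')[g(x^\circ)]_+,
\]
where $x^\circ=x'$ for Algorithm~1 and $x^\circ=x$ for Algorithm~2. By Assumptions~2
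and~3,
\[
\ip{\nabla f(x')}{x-y_t}=\ip{\nabla f(x)}{x-y}+\cO(\delta).
\]
Since $x-y_t=x'-y+\cO(\delta)$, convexity gives
\[
\nabla g(x')^\top(x-y_t)\ge g(x')-g(y)-\cO(\delta)\one
\ge g(x^\circ)+\varsigma\one-\cO(\delta)\one.
\]
Take the inner product with the nonnegative vector $[g(x^\circ)]_+$. Its norm is
$q+\cO(\delta)$, and the sum of its entries is at least its norm. Hence
\[
\ip{\nabla g(x')[g(x^\circ)]_+}{x-y_t}
\ge q(q+\varsigma)-\cO(\delta q+\delta^2+\delta\varsigma)
\ge\tfrac34q(q+\varsigma)-\cO(\delta^2+\delta\varsigma),
\]
where the last step is $c\delta q\le q^2/4+c^2\delta^2$. Multiplying by
$\kappa\gamma$, using $\gamma\delta=\cO(1)$, and averaging over $x'$ proves
\eqref{drift}.
\end{proof}

The second lemma is the usual estimate for stochastic projected gradient descent,
applied to the stacked iterate.

\begin{lemma}
With $S_T=\sum_t\alpha_t\E\|\bm d_t\|^2$, we have
\[
\E\sup_{y\in\X}\sum_t\ip{\bar{\bm d}_t}{\bm x_t-\bm y_t}
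\le\tfrac34S_T+\cO(T^{\theta_1}).
\]
\end{lemma}
\begin{proof}
Let $V_t=\|\bm x_t-\bm y_t\|^2=\cO(1)$. By \eqref{err} and
$\xi_t-\xi_{t+1}=\cO(1/t)$,
\[
\sqrt{V_{t+1}}\le\|\bm z_{t+1}-\bm y_t\|+\|\bm e_{t+1}\|+\cO(1/t).
\]
Both $\sqrt{V_{t+1}}$ and $\|\bm z_{t+1}-\bm y_t\|$ are bounded, and projection onto
$\X_{t+1}$ does not increase the distance to $y_t\in\X_{t+1}$. Therefore
\begin{equation}\label{step}
V_{t+1}\le\|\bm x_t-\alpha_t\bm d_t-\bm y_t\|^2+\cO(\|\bm e_{t+1}\|+1/t).
\end{equation}
Expand the square, divide by $2\alpha_t$, and sum using \eqref{abel}. The error terms
are uniform in $y$, and $\sum_t1/(t\alpha_t)=\cO(T^{\theta_1})$, so
\[
\E\sup_{y\in\X}\sum_t\ip{\bm d_t}{\bm x_t-\bm y_t}\le\tfrac12S_T+\cO(T^{\theta_1}).
\]
The martingale differences $\bm\eta_t=\bar{\bm d}_t-\bm d_t$ are orthogonal in $L^2$,
with $\E\ip{\bm\eta_t}{\bm x_t}=0$ and $\E\|\bm\eta_t\|^2\le\E\|\bm d_t\|^2$. Thus
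\[
\E\sup_{y\in\X}\sum_t\ip{\bm\eta_t}{\bm x_t-\bm y_t}
\le\sqrt nR\,\E\Big\|\sum_t(1-\xi_t)\bm\eta_t\Big\|
=\cO\big(\sqrt{S_T/\alpha_T}\big)\le\tfrac14S_T+\cO(1/\alpha_T).
\]
Add the last two displays.
\end{proof}

The third lemma bounds the disagreement by the total length of the steps.

\begin{lemma}
Let $D_t$ be the distance from $\bm x_t$ to the subspace of stacks with equal blocks.
Then
\[
\sum_t\E D_t=\cO\Big(1+\log T+\sum_t\alpha_t\E\|\bm d_t\|\Big).
\]
\end{lemma}
\begin{proof}
For $a\in\mathbb R^n$, double stochasticity gives
\[
\|a\|^2-\|W_ta\|^2=\sum_{i,j}[W_t]_{ij}\big(a_j-[W_ta]_i\big)^2.
\]
As the diagonal of $W_t$ is positive, this vanishes only if $W_ta=a$ and $a_i=a_j$ on
every edge. So a product of $B$ consecutive matrices strictly shortens every nonzero
$a\perp\one$. The $B$-tuples allowed by Assumption~4 form a compact set, so the
contraction factor is at most some fixed $\rho<1$.

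Let $\bm\zeta_t=\bm x_{t+1}-W_{t+1}\bm x_t$. By \eqref{err}, $\bm x_t$ is within
$\|\bm e_t\|$ of $W_t\bm z_t\in\X_{t+1}^n$. Since projections are nonexpansive,
\[
\|\bm\zeta_t\|\le\|\bm z_{t+1}-\bm x_t\|+\|\bm e_{t+1}\|
\le\alpha_t\|\bm d_t\|+\|\bm e_t\|+\|\bm e_{t+1}\|.
\]
Summing $D_{t+B}\le\rho D_t+\sum_{k=t}^{t+B-1}\|\bm\zeta_k\|$ over $t\le T-B$ gives
$(1-\rho)\sum_tD_t\le\cO(1)+B\sum_t\|\bm\zeta_t\|$. Take expectations and use
\eqref{err}.
\end{proof}

The last lemma combines the three estimates. Define
\[
U_T=T^{\theta_1}+\sum_t(\delta_t+\alpha_tH_t^2),\qquad
Q_T(\varsigma)=\sum_{i,t}\gamma_t\E[q_{i,t}(q_{i,t}+\varsigma)].
\]
By \eqref{par}, $U_T=\cO(T)$ and $\sum_t\alpha_t=\cO(U_T)$.

\begin{lemma}
(i) If $4\alpha_t\gamma_tH_t^2\le\kappa$ for all large $t$, then
$\E[\Reg(T)]\le\cO(U_T)$ and $Q_T(\varsigma)=\cO(T)$.

(ii) If $Q_T(\varsigma)=\cO(T)$, then $\E[\CCV(T)]$ is $\cO(T^{1-\beta/2})$ when
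$\varsigma=0$, and $\cO(T^{1-\beta})$ when $\varsigma>0$.
\end{lemma}
\begin{proof}
(i) By \eqref{size} and the hypothesis,
$\alpha_t\|d_{i,t}\|^2\le\frac\kappa2\gamma_tq_{i,t}^2+\cO(\alpha_tH_t^2)$. Together
with \eqref{drift} and $\kappa\ge1$, this gives
\begin{multline*}
\ip{\nabla f_{i,t}(x_{i,t})}{x_{i,t}-y}+\alpha_t\|d_{i,t}\|^2
+\tfrac14\gamma_tq_{i,t}(q_{i,t}+\varsigma)\\
\le\ip{\bar d_{i,t}}{x_{i,t}-y_t}+\cO(\delta_t+\alpha_tH_t^2+\varsigma).
\end{multline*}
Let $\Lambda_T(y)=\sum_{i,t}\ip{\nabla f_{i,t}(x_{i,t})}{x_{i,t}-y}$. Let
$Y=\mathcal X_T$ if $\varsigma=0$, and $Y=\{x_s\}$ otherwise. Summing over $i,t$ and
applying Lemma~2, we obtain
\begin{equation}\label{master}
\boxed{\ \E\sup_{y\in Y}\Lambda_T(y)+\tfrac14S_T+\tfrac14Q_T(\varsigma)
\le\cO(U_T+\varsigma T).\ }
\end{equation}
Since $\Lambda_T(y)=\cO(T)$, it follows that $Q_T(\varsigma)=\cO(T)$.

Each map $x\mapsto\ip{\nabla f_{j,t}(x)}{x-y}$ is Lipschitz, uniformly in $j,t,y$.
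Replacing its argument $x_{i,t}$ by $x_{j,t}$ therefore costs $\cO(D_t)$, and
\[
n\,\Reg(T)\le\sup_{y\in\mathcal X_T}\Lambda_T(y)+\cO\Big(\sum_tD_t\Big).
\]
By Lemma~3 and $c\|\bm d_t\|\le\frac14\|\bm d_t\|^2+c^2$, the last term has
expectation at most $\frac14S_T+\cO(U_T)$. Now apply \eqref{master} with
$\varsigma=0$.

(ii) Lipschitz continuity gives $\|[g_t(x_{i,t})]_+\|\le\sum_jq_{j,t}+\cO(D_t)$. By
\eqref{par} and \eqref{size}, $\alpha_t\|d_{j,t}\|=\cO(q_{j,t}+1/\gamma_t)$. Lemma~3
then yields
\[
\E[\CCV(T)]=\cO\Big(T^{1-\beta}+\sum_{i,t}\E q_{i,t}\Big).
\]
For $\varsigma=0$, the Cauchy--Schwarz inequality bounds the last sum by
$\big(Q_T(0)\sum_tn/\gamma_t\big)^{1/2}=\cO(T^{1-\beta/2})$. For $\varsigma>0$, the
iterations $2^k\le t<2^{k+1}$ contribute at most
$Q_{2^{k+1}}(\varsigma)/(\varsigma\gamma_{2^k})=\cO(2^{k(1-\beta)})$ to it. Summing
over $2^k\le T$ gives $\cO(T^{1-\beta})$.
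\end{proof}

\subsection*{B. Proof of Theorem 1}
Here $\kappa=2$, $\beta=\theta_2$, and
\[
4\alpha_t\gamma_tH_t^2
=\frac{4p^2F_2^2\alpha_0\gamma_0}{r^2}\,t^{\theta_2+2\theta_3-\theta_1},\qquad
U_T=\cO\big(T^{\theta_1}+T^{1-\theta_3}+T^{1-\theta_1+2\theta_3}\big).
\]
Under \eqref{small}, the first quantity is at most $2$ for large $t$, and Lemma~4
gives all three bounds. Appendix~D supplies the violation bounds when \eqref{small}
fails. \qed

\subsection*{C. Proof of Theorem 2}
Here $\beta=\theta_1$, $4\alpha_t\gamma_tH_t^2=4\gamma_0p^2G_2^2\le1=\kappa$, and
$U_T=\cO(T^{\theta_1}+T^{1-\theta_1})$. Lemma~4 gives all three bounds. \qed

\subsection*{D. Constraint Violation at the Endpoint}
Consider Algorithm~1 with $\theta_2+2\theta_3=\theta_1$, so that
$\alpha_t\gamma_t/\delta_t^2$ is a constant, possibly large. By Lemma~4(ii), it is
enough to show $Q_T(\varsigma)=\cO(T)$. We use the potential $e^{-KV_t}$ in place of
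$V_t$.

Fix $y\in Y$ and let $\Delta_t=\|\bm x_t-\alpha_t\bm d_t-\bm y_t\|^2-V_t$. Since
$q_{i,t}\le F_2$ and $\gamma_t\delta_t=\cO(1)$,
\[
d_{i,t}=\frac p{\delta_t}\big(\gamma_tq_{i,t}^2+\cO(1)\big)u_{i,t},\qquad
\Delta_t=-\frac{2p\alpha_t\gamma_t}{\delta_t}\sum_iq_{i,t}^2\ip{u_{i,t}}{x_{i,t}-y}
+\cO\Big(\frac{\alpha_t}{\delta_t}\Big).
\]
In particular, $\Delta_t=\cO(\delta_t)$. There are constants $c_1,c_2>0$ such that
\begin{align*}
\E_t\Delta_t&\le\alpha_t\gamma_t\sum_i
 \big(c_1q_{i,t}^4-3q_{i,t}(q_{i,t}+\varsigma)\big)+\cO(\alpha_t),\\
\E_t\Delta_t^2&\ge c_2\alpha_t\gamma_t\sum_iq_{i,t}^6-\cO(\alpha_t).
\end{align*}
The first bound follows by expanding the definition of $\Delta_t$ and using
\eqref{drift} and the formula for $d_{i,t}$. The second follows from the formula for
$\Delta_t$, using $(a+b)^2\ge a^2/2-b^2$, the independence of the $u_{i,t}$,
$\E\ip{u_{i,t}}{a}^2=\|a\|^2/p$, and $\|x_{i,t}-y\|\ge q_{i,t}/G_2$.

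Put $K=c_1^2/c_2$, so that $c_1q^4\le q^2+Kc_2q^6/4$. As $e^{-a}\ge1-a+a^2/4$ for
$|a|\le1$, for large $t$ we have
\[
\E_te^{-K\Delta_t}\ge1+2K\alpha_t\gamma_t\sum_iq_{i,t}(q_{i,t}+\varsigma)
-\cO(\alpha_t).
\]
The function $a\mapsto e^{-Ka}$ is decreasing and Lipschitz on $[0,\infty)$, and $V_t$
is bounded. So \eqref{step}, \eqref{err} and $1/t=\cO(\alpha_t)$ give, for some
$c_3>0$,
\[
\E e^{-KV_{t+1}}-\E e^{-KV_t}
\ge c_3\alpha_t\gamma_t\sum_i\E[q_{i,t}(q_{i,t}+\varsigma)]-\cO(\alpha_t).
\]
Dividing by $\alpha_t$ and summing with \eqref{abel} yields
$Q_T(\varsigma)=\cO(T)$. \qed

\subsection*{E. Proof of Proposition 1}
Comparison with $y=-1$ gives $\Reg(T)\ge\sum_tx_t(1+x_t)$. Define
\[
\phi(x)=x+x^2/2-x^4,\qquad A(x)=3(1+x)^4\phi''(x)-2(1+x)\phi'(x).
\]
Since $A(0)=1$, we can fix $\mu\in(0,1/8]$ so small that $4x^4+\mu A(x)\ge c$ on
$[-1,1]$ for some $c>0$. Draw the $b_t$ independently, with $b_t=1$ having probability
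$\mu/\gamma_t$. Here $u_t=\pm1$, $\alpha_t\gamma_t/\delta_t^2=6$, and
\[
d_t=\frac{u_t}{\delta_t}\Big(\tfrac12(x_t+\delta_tu_t)^2
+b_t\gamma_t(1+x_t+\delta_tu_t)^2\Big).
\]
Averaging over $b_t$ and $u_t$ gives, uniformly in $x_t$ as $t\to\infty$,
\[
\E[d_t\mid x_t]=x_t+2\mu(1+x_t),\qquad
\alpha_t\E[d_t^2\mid x_t]=6\mu(1+x_t)^4+o(1).
\]
Moreover, $\alpha_td_t=\cO(\delta_t)$. The function $\phi$ increases on
$(-\infty,-0.9]$ and decreases on $[0.9,\infty)$, so for large $t$ projection onto
$\X_{t+1}$ does not decrease it. Taylor expansion of $\phi(x_t-\alpha_td_t)$ now gives
\begin{align*}
\frac{\E[\phi(x_{t+1})\mid x_t]-\phi(x_t)}{\alpha_t}
&\ge-x_t(1+x_t)+4x_t^4+\mu A(x_t)-o(1)\\
&\ge-x_t(1+x_t)+c-o(1).
\end{align*}
Taking expectations and summing with \eqref{abel}, we get $\E[\Reg(T)]\ge cT-o(T)$,
where the expectation also averages over $\{b_t\}$. Since $\Reg(T)/T\le2$, the reverse
Fatou lemma shows that some realization of $\{b_t\}$ satisfies
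$\limsup_T\E[\Reg(T)\mid\{b_t\}]/T\ge c$. \qed

\end{document}
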